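# Integral Network Coding at Any Fixed Rate Has a Θ(√k) Cost Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we study how much the cost of a coded multicast can rise when link rates must be integers. We consider directed networks with integer capacities, linear costs, $k$ terminals and integer multicast rate $h$. The greedy algorithm of Cui and Ho loses a factor of at most $k$. We show that for every fixed $h$, the worst-case ratio between the integral and the fractional optimum is $\Theta(\sqrt k)$. A deterministic polynomial-time algorithm is given whose cost is $O(h^42^h\sqrt k)$ times the fractional optimum, on networks of any size, with or without cycles. For $h\le k$, we construct acyclic networks whose ratios approach at least $\sqrt{hk}/4$. For $h\ge k$, the supremum of the ratio is exactly $k$.**

## I. Introduction

With network coding, a source can multicast at rate $h$ whenever each terminal separately can receive a flow of value $h$ [1]. Lun *et al.* [2] used this fact to find a minimum cost multicast subgraph by linear programming (LP). The resulting rates may be fractional, and realizing them requires longer coding blocks. Cui and Ho [3] therefore required integral rates. They gave a greedy algorithm with approximation ratio $k$ for $k$ terminals, together with an LP rounding algorithm built on it, and evaluated both against the LP optimum. This raises the question of how close to that optimum any integral solution can be guaranteed to come.

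The integral problem is also known as the $h$-connected directed Steiner tree problem. For $h=1$, Zosin and Khuller [4] showed that the ratio between the integral and the LP optimum can be $\Omega(\sqrt k)$. For larger rates, Cheriyan *et al.* [5] gave instances with ratio $\Omega(h/\log h)$. Upper bounds are known for restricted networks, such as shallow [6] and quasi-bipartite ones [7]. For $h=2$, Grandoni and Laekhanukit [8] gave an $O(k^\epsilon\log|\mathcal N|)$-approximation on general networks with node set $\mathcal N$, using a stronger relaxation. Liao *et al.* [9] proved $\Omega(k/\log k)$ hardness of approximation for large $h$, assuming NP $\ne$ ZPP, and noted that no nontrivial ratio was known on general networks for $h\ge3$. We know of no published $o(k)$ bound against the LP of [2] on general networks for any $h\ge2$.

In this paper, we determine the order of the worst-case ratio $\gamma(k,h)$ at every fixed rate. We prove that
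$$\tfrac14\sqrt{hk}\ \le\ \gamma(k,h)\ \le\ 82\,h^42^h\sqrt k\qquad(h\le k),$$
and that $\gamma(k,h)=k$ for $h\ge k$. The upper bound is attained by an algorithm that delivers the full rate and respects every capacity. The exact dependence on $h$ for $h<k$ is left open.

Our algorithm raises the rate one unit at a time, as in [10]. It serves many terminals through a common node, an idea used in [11], [12]. For $h=1$ it is essentially the two-level method of [11], and our contribution concerns $h\ge2$. There, a path to the common node may be useless to a terminal whose earlier packets already occupy some of its arcs. We overcome this with a sharing lemma for minimum cuts (Lemma 1) and a potential function which shows that each terminal needs only a few common nodes (Lemma 4). The lower bound comes from a product of $h$ copies of the network in [4].

## II. Model and Background

### A. Integer Programming Formulation

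The network is a directed graph $\mathcal G=(\mathcal N,\mathcal A)$, which may have cycles and parallel arcs. It has a source $s$ and a set $\mathcal T$ of $k$ terminals. Arc $e$ has an integer capacity $c_e$ and a cost $a_e\ge0$ per unit rate. No arc needs a rate above $h$, so we replace $e$ by $\min\{c_e,h\}$ parallel arcs of unit capacity.

*Node sets used as cuts never contain $s$.* Let $\delta(X)$ denote the set of arcs entering $X$. By the max-flow min-cut theorem, the LP of [2] is
$$\begin{aligned}\text{minimize}\quad&\sum_{e\in\mathcal A}a_ez_e\\ \text{subject to}\quad&\sum_{e\in\delta(X)}z_e\ge h,\quad\forall X\text{ with }X\cap\mathcal T\ne\emptyset,\\ &0\le z_e\le1,\quad\forall e\in\mathcal A.\end{aligned}\tag{1}$$
The integer program of [3] also requires $z_e\in\{0,1\}$. Let $C_{LP}$ and $C_{opt}$ denote the two optimal values.

We consider only feasible instances. If $C_{LP}=0$, the support of an optimal solution is a free integral solution, so we assume $C_{LP}>0$. Let $\gamma(k,h)$ be the supremum of $C_{opt}/C_{LP}$. Each terminal has an integral flow of value $h$ and cost at most $C_{LP}$, so $\gamma(k,h)\le k$.

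### B. Minimum Cuts

For $K\subseteq\mathcal A$, define
$$d_K(X)=|K\cap\delta(X)|,\qquad \lambda_K(U)=\min_{X\supseteq U}d_K(X).$$
By Menger's theorem, $\lambda_K(U)$ is the maximum number of arc-disjoint paths in $K$ from $s$ to $U$. A set $X$ attaining the minimum is a *minimum cut of $U$*. We use two standard properties.

- **(P1)** If $U\subseteq U'$ have minimum cuts $X$ and $X'$, then $X\cap X'$ is a minimum cut of $U$, and $X\cup X'$ is a minimum cut of $U'$. This follows from the submodularity of $d_K$. In particular, $U$ has a smallest and a largest minimum cut, both computable by maximum flow.
- **(P2)** Suppose that $d_K(X)=r$ and that $r$ arc-disjoint paths of $K$ from $s$ meet $X$. Then each enters $X$ exactly once, and together they use all arcs of $K$ entering $X$. Any of these paths that ends in $X$ meets $X$ in a final segment.

### C. Sharing an Augmentation

We say that an arc lies *inside* a node set if both its ends belong to the set. An arc set $F$ *augments* a node set $D$ if $\lambda_{K\cup F}(D)>\lambda_K(D)$. The next lemma finds a set that cannot be augmented without augmenting many others. The first half of its proof adapts the branching argument used to count important separators [13], [14].

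**Lemma 1:** Let $D_1,\dots,D_n$ be node sets, not necessarily distinct, that contain a common node $v$. Suppose that for each $j$, every node of $D_j$ reaches $v$ by arcs of $K$ inside $D_j$, and $d_K(D_j)=\lambda_K(D_j)\le\ell$. Then we can find in polynomial time an index $i$ such that every $F$ that augments $D_i$ augments $D_j$ for at least $n/((\ell+1)4^\ell)$ indices $j$.

*Proof:* We first find a set $U\ni v$ and a set $J$ of at least $n/4^\ell$ indices such that every $D_j$, $j\in J$, is a minimum cut of $U$.

Start with $U=\{v\}$ and $J=\{1,\dots,n\}$. We maintain $U\subseteq D_j$ for all $j\in J$, so that $r=\lambda_K(U)\le\ell$. Let $X$ be the largest minimum cut of $U$. Call an arc of $K$ entering $X$ *idle* if it lies inside no $D_j$, $j\in J$, and let $\mu\le r$ be the number of idle arcs. While $\mu<r$, take an arc of $K$ that enters $X$ and is not idle, and let $w$ be its tail.

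- If the arc lies inside $D_j$ for at most half of the indices in $J$, discard those indices. This increases $\mu$.
- Otherwise, keep only those indices and replace $U$ by $U'=U\cup\{w\}$. Since $w$ is outside the largest minimum cut of $U$, we have $r'=\lambda_K(U')>r$.

We claim that $\mu$ does not decrease in the second case. Let $X'$ be the largest minimum cut of $U'$. By (P1), $X\subseteq X'$. Extending a maximum flow into $U$ by augmenting paths gives $r'$ arc-disjoint paths from $s$ to $U'$, of which $r$ end in $U$. By (P2), the previously idle arcs lie on distinct paths.

Let $e$ be one of these arcs, let $P$ be its path, and let $e'$ be the arc by which $P$ enters $X'$. As $X\subseteq X'$, the arc $e'$ equals or precedes $e$. Suppose that $e'$ lies inside a remaining $D_j$. By (P1), $D_j\cap X'$ is a minimum cut of $U'$, so $P$ never leaves it. Then $e$ also lies inside $D_j$, a contradiction. Thus $e'$ is idle, which proves the claim.

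Each iteration increases $r+\mu\le2\ell$ and keeps at least half of $J$. The process therefore stops with $|J|\ge n/4^\ell$ and $\mu=r$. At that point $D_j\subseteq X$ for all $j\in J$, since otherwise a path to $v$ inside $D_j$ would enter $X$ by an arc that is not idle. Hence $r\le d_K(D_j)=\lambda_K(D_j)\le d_K(X)=r$, as required.

We now choose $i$. Fix $r$ arc-disjoint paths in $K$ from $s$ to $U$. Each $D_j$, $j\in J$, meets each such path $P$ in a final segment. Call $i\in J$ *high on $P$* if fewer than $|J|/(\ell+1)$ indices $j\in J$ satisfy $D_j\cap P\supseteq D_i\cap P$. By considering the high index with the shortest segment, we see that fewer than $|J|/(\ell+1)$ indices are high on $P$. We can thus choose $i\in J$ that is high on no path.

Let $F$ augment $D_i$. If it augments $U$, it augments every $D_j$, $j\in J$. Otherwise, let $Y$ be the largest minimum cut of $U$ in $K\cup F$. For $j\in J$, the set $D_j$ is augmented if and only if $D_j\not\subseteq Y$. In particular $D_i\not\subseteq Y$, so some arc of $K$ inside $D_i$ enters $Y$. By (P2), this arc is on one of the $r$ paths. Since $i$ is not high on that path, the tail of the arc belongs to $D_j$ for at least $|J|/(\ell+1)$ indices $j\in J$. All these sets are augmented. □

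## III. Approximation Algorithm

### A. Raising the Rate by One

Let $L=C_{LP}$, and let $K$ denote the set of arcs bought so far. Initially, $K$ is empty. The algorithm runs in phases $\ell=0,\dots,h-1$. Phase $\ell$ starts from a set $K=H$ that contains $\ell$ arc-disjoint paths to each terminal. A terminal $t$ is *active* while $\lambda_K(\{t\})=\ell$, and the phase ends when no terminal is active.

For each active $t$, fix $\ell$ arc-disjoint simple paths in $H$ from $s$ to $t$, which we call the *lines* of $t$. The residual graph $\mathcal G_t$ is obtained from $\mathcal G$ by reversing the arcs of these lines. Arcs of $H$, reversed or not, have length zero, and every other arc $e$ has length $a_e$. The lines and $\mathcal G_t$ stay fixed during the phase. To *buy* a path of $\mathcal G_t$ is to add its unreversed arcs to $K$, which costs at most its length.

Let $B_t$ be the smallest minimum cut of $\{t\}$ in $K$. While $t$ is active, a minimum cut at a later time is also one at an earlier time, so $B_t$ can only grow. By (P2), no line leaves $B_t$, and all arcs of $K$ entering $B_t$ belong to lines. A bought path of $\mathcal G_t$ therefore cannot enter $B_t$. It follows that after buying a path from $v$ to $B_t$, either $t$ is inactive or $v$ belongs to the new $B_t$. If $v=s$, then $t$ is inactive.

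For $v\in B_t$, let $D_t(v)$ be the set of nodes that reach $v$ by arcs of $K$ inside $B_t$, including $v$ itself. Let $I_t(v)$ be the set of lines of $t$ that meet $D_t(v)$. Both sets can only grow while $t$ is active.

An arc of $K$ entering $D_t(v)$ has its tail outside $B_t$, so it is the unique arc by which some line of $I_t(v)$ enters $B_t$. Conversely, every line of $I_t(v)$ enters every superset of $D_t(v)$. Hence
$$d_K(D_t(v))=\lambda_K(D_t(v))=|I_t(v)|\le\ell.\tag{2}$$
We say that $t$ is *ready at $v$* if some arc set of cost at most $2L$ augments $D_t(v)$. One minimum cost flow computation, with the arcs of $K$ free, decides this and finds such a set.

### B. Hub Algorithm

Each phase is divided into rounds. For a round that starts with $n$ active terminals, set
$$b=\ell+1,\qquad m=b^22^\ell\sqrt n,\qquad\theta=8mL/n.$$
For active $t$, let $R_t$ be the set of nodes $v\ne s$ for which $\mathcal G_t$ contains both

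1. a path from $s$ to $v$ of length at most $2L$, with no node before $v$ in $B_t$, and
2. a path from $v$ to $B_t$ of length at most $\theta$.

The round opens *hubs*. A hub is a node together with a set of member terminals, and a node may be used for several hubs. Each round starts with no hubs. While more than $n/2$ terminals are active, we apply the first applicable rule below.

- **Rule 1.** If, for some active $t$, the graph $\mathcal G_t$ has a path from $s$ to $B_t$ of length at most $\theta$, buy it.
- **Rule 2.** If at least $n/4$ active terminals are ready at one of their hubs, take the hub $v$ with the most active members ready at it. Apply Lemma 1 to the sets $D_t(v)$ of these members, as (2) permits. Buy an arc set of cost at most $2L$ that augments the selected set.
- **Rule 3.** Let $\mathcal S$ be the set of active terminals that are ready at none of their hubs. Choose a node $v$ that lies in $R_t$ for the most $t\in\mathcal S$, and open a hub at $v$ with these terminals as members. For each member $t$, buy a path of length at most $\theta$ from $v$ to $B_t$.

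Note that after Rule 3, $v\in B_t$ for each member $t$ for as long as $t$ is active.

### C. Performance Guarantee

We first show that hubs are large.

**Lemma 2:** Every hub has at least $m$ members.

*Proof:* Let $\mathbf z$ be an optimal solution of (1). Consider an application of Rule 3 and a terminal $t\in\mathcal S$. In $\mathcal G_t$, give the arcs of $H$ infinite capacity and every other arc $e$ capacity $z_e$.

If $X\ni t$ has finite entering capacity, then no line leaves $X$ and no arc of $H$ outside the lines enters it. Thus $d_H(X)=\ell$, and by (1) the entering capacity is at least $h-\ell\ge1$. So there is a unit flow from $s$ to $t$. Decomposing it gives a random simple path that uses each $e\notin H$ with probability at most $z_e$.

Stop this path at its first node in $B_t$. Its expected length is at most $L$, so with probability at least $1/2$ its length is at most $2L$. Its length always exceeds $\theta$, since Rule 1 does not apply. Take its shortest final segment of length greater than $\theta$. When the path has length at most $2L$, the heads of all arcs of this segment belong to $R_t$. Therefore
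$$\sum_{e:\ \mathrm{head}(e)\in R_t}a_ez_e\ge\theta/2.$$

Since Rule 2 does not apply, $|\mathcal S|>n/4$. Summing over $t\in\mathcal S$ and using $\sum_ea_ez_e=L$, we find a node that belongs to at least $n\theta/(8L)=m$ of the sets $R_t$. □

The next two lemmas show that a terminal cannot keep joining hubs without becoming ready at one of them.

**Lemma 3:** Let $t$ be active and not ready at $v\in B_t$. Let $Q$ be a path in $\mathcal G_t$ from $s$ to $D_t(v)$ of length at most $2L$. Then there are a line $P\in I_t(v)$ and an arc $(x,x')$ of $P$ such that $Q$ uses this arc in reverse, and every node of $P\cap D_t(v)$ equals or precedes $x$ on $P$.

*Proof:* Let $F$ be the set of unreversed arcs of $Q$ outside $K$. It costs at most $2L$, so it does not augment $D_t(v)$. Hence some $X\supseteq D_t(v)$ has $d_{K\cup F}(X)=|I_t(v)|$.

By (P2), the lines of $I_t(v)$ enter $X$ once each and use all arcs of $K\cup F$ entering $X$. In particular, no other line meets $X$. The path $Q$ must enter $X$, and it can do so only by reversing an arc $(x,x')$ on which a line $P\in I_t(v)$ leaves $X$. This line never returns to $X$. □

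**Lemma 4:** In each round, a terminal joins at most $\ell^2+1$ hubs.

*Proof:* Fix $t$ and omit it from the notation. For each line $P$, define
$$\phi(P)=\max\{|I(u)|:\ u\text{ is a hub of }t,\ P\in I(u)\},$$
with $\phi(P)=0$ if there is no such hub. Each $\phi(P)$ is nondecreasing in time, and $\sum_P\phi(P)\le\ell^2$. It suffices to show that this sum increases between consecutive joins.

Let $B,D,I,\phi$ refer to the moment just before $t$ joins a hub $v$. Let $B',D',I',\phi'$ refer to the moment just before it joins its next hub. At the second moment, $t$ is active and ready at none of its hubs.

Let $Q$ be the path from $s$ to $v$ given by the definition of $R_t$ at the first moment. If $Q$ reverses a line arc $(x,x')$, then $x'$ precedes $v$ on $Q$, so $x'\notin B$. Since lines do not leave $B$,
$$\text{no node of that line up to and including }x\text{ belongs to }B.\tag{3}$$

Apply Lemma 3 to $v$ and $Q$ at the second moment. We obtain a line $P\in I'(v)$ and an arc $(y,y')$ of $P$ reversed by $Q$. The node $y$ equals or follows a node of $D'(v)\subseteq B'$, so the part of $P$ from $y$ onward lies in $B'$. If $\phi(P)=0$, then $\phi'(P)\ge|I'(v)|>0$ and we are done.

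Otherwise, let $u$ be a hub attaining $\phi(P)$. The line $P$ meets $D(u)\subseteq B$, and by (3) it does so after $y$. Thus $y$ reaches $u$ inside $B'$, that is, $y\in D'(u)$.

Now apply Lemma 3, again at the second moment, to $u$ and the part of $Q$ ending at $y$. We obtain a line $P^*\in I'(u)$ and an arc $(x,x')$ of $P^*$ reversed by $Q$, such that all of $P^*\cap D'(u)$ lies at or before $x$. By (3), $P^*$ misses $B\cap D'(u)$, which contains $D(u)$. Hence $P^*\notin I(u)$, and
$$\phi'(P)\ge|I'(u)|>|I(u)|=\phi(P).\qquad\square$$

**Theorem 1:** On every feasible instance, the hub algorithm returns an integral solution of (1) of cost at most $82\,h^42^h\sqrt k\;C_{LP}$. It runs in time polynomial in $h$ and the size of the instance.

*Proof:* Consider one round of phase $\ell$. Call a pair consisting of a hub and one of its members a *membership*. By Lemma 4, there are at most $b^2n$ memberships. By Lemma 2, there are then at most $b^2n/m$ hubs.

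Rule 1 makes a terminal inactive, so it is applied at most $n$ times. Rule 3 costs at most $\theta$ per membership. Together these rules cost at most
$$(n+b^2n)\theta\le16b^2mL.$$

In Rule 2, the chosen hub $v$ has at least $(n/4)/(b^2n/m)=m/(4b^2)$ ready members. By Lemma 1, the purchase augments $D_t(v)$ for at least $m/(4b^34^\ell)$ of them. Each such $t$ either becomes inactive or, by (2) and the monotonicity of $D_t(v)$, gains a line in $I_t(v)$. This happens at most $b$ times per membership, and so at most $b^3n$ times in total. Rule 2 is therefore applied at most $4b^64^\ell n/m$ times, at a cost of at most $2L$ each.

The cost of the round is thus at most
$$16b^2mL+\frac{8b^64^\ell nL}{m}=24\,b^42^\ell\sqrt n\,L.$$
Since $n$ at least halves from round to round and $24/(1-2^{-1/2})<82$, phase $\ell$ costs at most $82(\ell+1)^42^\ell\sqrt k\,L$. Summing over $\ell<h$ gives the stated bound. After the last phase, $K$ contains $h$ arc-disjoint paths to every terminal, so it is feasible.

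Finally, a round applies at most $n+b^2n+b^3n$ rules. Each application needs polynomially many shortest path and flow computations. □

## IV. A Lower Bound

We now construct bad examples. The terminals are divided into $h$ classes. Free arcs force each class to use its own entrance to the costly part of the network, as in the padding constructions of [5], [9]. The costly part is a product graph, which the classes can share fully in a fractional solution but hardly at all in an integral one.

### A. Base Graph

The base graph $\mathcal G_0$ is a node-weighted form of the network of Zosin and Khuller [4]. Let $p$ and $M$ be positive integers, and let $q=p^2$.

- For each $(p-1)$-subset $S$ of $\{1,\dots,q\}$, take a directed path $\pi_S$ with $(p-1)M+1$ nodes. Its first node is called an *entry*.
- For each $p$-subset $S'$, take a directed path $\pi_{S'}$ with $M$ nodes. Its last node is called an *exit for $i$*, for every $i\in S'$.
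- Whenever $S\subset S'$, join the last node of $\pi_S$ to the first node of $\pi_{S'}$.

Let $W$ be the node set of $\mathcal G_0$. For each $i$, there are $\nu=\binom{q-1}{p-1}$ node-disjoint paths from entries to exits for $i$, namely $\pi_S\pi_{S\cup\{i\}}$ with $i\notin S$. Counting nodes gives
$$\frac{|W|}{\nu}=\frac{((p-1)M+1)\,q}{q-p+1}+\frac{Mq}{p}.\tag{4}$$

Suppose that $W'\subseteq W$ contains, for every $i$, a path from an entry to an exit for $i$. Say these paths use $\alpha$ sets $S$ and $\beta$ sets $S'$. The sets $S'$ cover $\{1,\dots,q\}$, and each adds only one element to some $S$ that is used. Thus $q\le(p-1)\alpha+\beta$, and
$$|W'|\ge M\big((p-1)\alpha+\beta\big)\ge Mq.\tag{5}$$

### B. Product Network

The network has a source $s$, gate nodes $g_1,\dots,g_h$, and $hq$ terminals $t_{c,i}$, where $1\le c\le h$ and $1\le i\le q$. For each tuple $\mathbf w\in W^h$ it has a separate arc of cost 1, called a *relay*. Arcs into a relay end at its tail, and arcs out of a relay start at its head. We add the following arcs of zero cost:

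- from $s$ to every gate;
- from $g_{c'}$ to $t_{c,i}$ whenever $c'\ne c$;
- from $g_c$ to $\mathbf w$ whenever $w_c$ is an entry;
- from $\mathbf w$ to $t_{c,i}$ whenever $w_c$ is an exit for $i$;
- from $\mathbf w$ to $\mathbf w'$ whenever they differ in exactly one coordinate $c$ and $(w_c,w'_c)$ is an arc of $\mathcal G_0$.

All capacities are 1. Since $\mathcal G_0$ is acyclic, so is this network.

**Theorem 2:** If $h\le k$, then $\gamma(k,h)\ge\sqrt{hk}/4$. If $h\ge k$, then $\gamma(k,h)=k$. Both statements remain true when the supremum is restricted to acyclic networks with unit capacities and costs in $\{0,1\}$.

*Proof:* We first bound $C_{LP}$. Put rate 1 on every free arc and rate $1/(\nu|W|^{h-1})$ on every relay. Terminal $t_{c,i}$ receives $h-1$ units directly from the gates other than $g_c$. For its last unit, fix the coordinates other than $c$ arbitrarily, and let coordinate $c$ follow one of the $\nu$ disjoint paths for $i$. This gives $\nu|W|^{h-1}$ arc-disjoint paths from $g_c$ to $t_{c,i}$, which together carry one unit. Hence
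$$C_{LP}\le|W|/\nu.$$

Next, consider an integral solution. The source has only $h$ outgoing arcs, so one of the $h$ arc-disjoint paths to $t_{c,i}$ passes through $g_c$. There is no arc from $g_c$ to $t_{c,i}$, and terminals have no outgoing arcs, so this path continues through relays. Their $c$-th coordinates, with repetitions removed, form a path in $\mathcal G_0$ from an entry to an exit for $i$.

Choose one such path for each terminal. Let $\Omega$ be the set of relays on these $hq$ paths, and let $\Omega_c$ be its projection on coordinate $c$. By (5), $|\Omega_c|\ge Mq$ for every $c$.

We build the projections by traversing the paths one after another. The first relay of a path adds at most $h$ elements in total. Any other relay differs from its predecessor in one coordinate, so it adds at most one element, and it adds none if it has been visited before. Therefore $hMq\le\sum_c|\Omega_c|\le|\Omega|+h^2q$, which gives
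$$C_{opt}\ge hMq-h^2q.$$

Using (4) and letting $M\to\infty$, we obtain
$$\gamma(hp^2,h)\ \ge\ h\left(\frac{p-1}{p^2-p+1}+\frac1p\right)^{-1}\ \ge\ \frac{hp}{2}.\tag{6}$$

For $h\le k$, take $p=\lfloor\sqrt{k/h}\rfloor\ge\frac12\sqrt{k/h}$. Add $k-hp^2$ terminals, each joined to $s$ by $h$ free arcs. This changes neither optimum, so $\gamma(k,h)\ge\sqrt{hk}/4$.

For $h\ge k$, build the network for rate $k$ with $p=1$. The middle expression in (6) then equals $k$. Raise the rate to $h$ and add $h-k$ free arcs from $s$ to each terminal. As terminals have no outgoing arcs, neither optimum changes. Together with $\gamma(k,h)\le k$, this proves the theorem. □

## V. Conclusion

We studied the cost of requiring integral link rates in coded multicast on directed networks with linear costs. By Theorems 1 and 2, $\gamma(k,h)=\Theta(\sqrt k)$ for every fixed rate $h$, and $\gamma(k,h)=k^{1/2+o(1)}$ whenever $h=o(\log k)$. At a fixed rate, the guarantee $k$ of [3] can thus be lowered to $O(\sqrt k)$ in polynomial time, and no algorithm achieves a smaller order against the LP optimum. For $h\ge k$, no guarantee below $k$ is possible against that optimum.

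Our two bounds do not match in their dependence on $h$. The exponential factor in the upper bound comes only from Lemma 1, and it remains open whether $\gamma(k,h)=\Theta(\sqrt{hk})$ for all $h\le k$.
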